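# Variance Reduced Stochastic EM with Hard Assignments Converges Exactly in log log N Epochs

Claude

*Autonomous unpublished manuscript*

## Abstract

The variance reduced stochastic EM algorithm (sEM-vr) of Chen, Zhu, Teh and Zhang converges exponentially fast with a constant step size, provided that the E-step is Lipschitz. We ask what it does when the E-step is a hard assignment, as in k-means, and is therefore discontinuous. We show that the unmodified algorithm finds an *exact* fixed point of batch hard EM, after which its noise is identically zero. For $N$ independent data and step size $a/N$, this takes $O(a^{-1}\log N+\log a)$ epochs, and both terms are necessary. The step size $(\log N)/N$ thus needs $O(\log\log N)$ epochs, while batch hard EM can need $\Omega(\log N)$. Changing the step size and epoch length between epochs lowers the total cost to $\log_2\log N+O(1)$ passes. No streaming algorithm with polylogarithmic memory improves the leading constant. The results apply to k-means without cluster separation, and to E-steps that sample the latent variable.

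## 1 Introduction

Many latent variable models are trained by assigning each datum to its most probable latent value, instead of averaging over the posterior. This variant of Expectation Maximization (EM) is called hard EM or classification EM [4]. Its best known instance is Lloyd's algorithm for k-means [15]. It stops at an exact fixed point after finitely many iterations, but every iteration reads the whole data set.

For ordinary EM, Chen et al. [7] obtained cheap iterations and exponential convergence together. Their algorithm, sEM-vr, corrects each stochastic E-step with a control variate computed once per epoch. Their analysis, like the later ones [9, 14], assumes that the E-step of each datum is Lipschitz. The variance of an update is then *quadratic* in the current error.

A hard E-step has no Lipschitz constant. An error of size $r$ mislabels a fraction of order $r$ of the data, and each wrong label contributes noise of constant size. The variance is therefore *linear* in the error. Once the error is smaller than the step size, the usual mean square recursion no longer contracts. Does the algorithm stall at this noise floor?

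We show that it does not. The run has three phases. First, each epoch roughly replaces the number of mislabelled data by its square root. Second, below the apparent noise floor, the noise comes in rare bursts that are usually forgotten before the epoch ends, so an epoch acts like one batch iteration. Third, only boundedly many labels remain undecided, and the algorithm settles on a fixed point. This gives a bound on the number of epochs that is tight in its dependence on the step size. We then give a schedule with the optimal number of passes, and extend both results to the basin of attraction of the population dynamics.

## 2 Background

We recall batch and stochastic EM with hard assignments. Logarithms are natural unless a base is shown. The model and the data distribution are fixed while $N\to\infty$.

### 2.1 Hard EM Algorithm

Let $p(x,h;\theta)=b(x,h)\exp\{\eta(\theta)^\top\phi(x,h)-A(\theta)\}$, where the label $h$ lies in a finite set $\mathcal H$ and $\phi\in\mathbb R^d$. The M-step maps a statistic $s$ to $R(s):=\operatorname{argmax}_\theta\{\eta(\theta)^\top s-A(\theta)\}$. The hard E-step chooses $h(x,s):=\operatorname{argmax}_h p(x,h;R(s))$, with ties broken in a fixed order. Given data $x_1,\dots,x_N$, define

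$$f(x,s):=\phi(x,h(x,s)),\qquad f_i(s):=f(x_i,s),\qquad F(s):=\frac1N\sum_i f_i(s).$$

Batch hard EM (bEM) iterates $s\leftarrow F(s)$, and the goal is a fixed point $s_*=F(s_*)$.

The objective $\sum_i\max_h\log p(x_i,h;R(s))$ does not decrease under bEM. If the M-step maximizer is unique, the objective stays equal only when $R(F(s))=R(s)$, and then $F(s)$ is a fixed point. Hence, **on an invariant set where $F$ takes at most $m$ values, bEM reaches a fixed point within $m+1$ iterations.**

### 2.2 Stochastic EM Algorithm

Stochastic EM (sEM) [3] draws a random index $i$ and sets $s\leftarrow(1-\rho_t)s+\rho_tf_i(s)$, with decreasing step sizes $\rho_t$. With hard assignments this is a form of online k-means [2]. Its noise persists even when all labels are correct, because the vectors $f_i(s_*)$ differ from each other.

## 3 Variance Reduced Hard Expectation Maximization

This section defines exact convergence for sEM-vr and bounds the time it takes.

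### 3.1 Algorithm Description

The algorithm is that of [7], applied to the functions $f_i$ above.

---
**Epoch $e$ of sEM-vr**

1. Compute $F(s_{e,0})$ at the snapshot $s_{e,0}$.
2. For $t=0,\dots,M-1$, draw $i$ independently and uniformly, and set
$$s_{e,t+1}=(1-\rho)s_{e,t}+\rho\,[f_i(s_{e,t})-f_i(s_{e,0})+F(s_{e,0})].\tag{1}$$
3. Set $s_{e+1,0}=s_{e,M}$.
---

An iteration *jumps* if the sampled datum has different labels at $s_{e,t}$ and at $s_{e,0}$. Without a jump, the iterate moves straight towards $F(s_{e,0})$.

A snapshot $s$ is *locked* if no datum changes its label along the segment from $s$ to $F(s)$. In that case $s_*:=F(s)$ is an exact fixed point, and Step 1 computes it. No later iteration can jump, and each one multiplies the distance to $s_*$ by $1-\rho$. Let $T$ be the first epoch whose snapshot is locked.

### 3.2 Related Works

sEM-vr adapts SVRG [12]. Karimi et al. [14] and Fort et al. [9] give global complexity bounds for variance reduced EM under Lipschitz assumptions, which exclude hard assignments. For stochastic k-means, Tang and Monteleoni [21] prove an $O(1/t)$ rate for the objective, and So et al. [20] prove asymptotic convergence. Lu and Zhou [16] analyze Lloyd's algorithm for separated mixtures. Zhao et al. [23] proposed an SVRG-style k-means method and tested it experimentally. We know of no earlier sublogarithmic bound on the number of passes in which such a method reaches an exact fixed point on overlapping clusters.

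The square root recursion of our first phase is familiar from interpolation search [22], selection in randomly ordered data [10, 17], and multi-step estimators with discontinuous scores [13]; see also [8]. For sEM-vr with a constant step size, that recursion stalls at an error of order $\rho$. The main new ingredients are Lemma 3, which goes below this level, and Lemma 1, which describes the empirical EM map down to the scale $1/N$.

Our supporting lower bound for streaming algorithms uses round elimination, as developed for the median in [1, 5, 6]. We adapt it to independent data from a fixed distribution, and to algorithms that also sample the data at random.

### 3.3 Local Convergence Rate

Let the data be independent with law $P$, which need not belong to the model. Put $\bar F(s):=\mathbb E f(x,s)$. Fix a Euclidean norm and a closed ball $B=B(s_\circ,r_0)$ on which $R$ is uniquely defined and $f(\cdot,s)$ is integrable. Let

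$$U(v,r):=\{x:\ h(x,\cdot)\text{ is not constant on }B\cap B(v,r)\}.$$

**Theorem 1.** *Suppose there are constants $\lambda\in(0,1)$ and $D,L,t_0>0$, with $Lr_0\le1/8$, such that*

> *(a) $\bar F(s_\circ)=s_\circ$, and $\|\bar F(s)-\bar F(s')\|\le(1-\lambda)\|s-s'\|$ on $B$;*
>
> *(b) $\|\phi(x,h)\|\le D$ for all $h$ and almost all $x\in U(s_\circ,r_0)$;*
>
> *(c) $P\{x: x\in U(v+t\phi(x,h),r)\}\le Lr$ for all $v$, $h$, $r>0$ and $t\in[0,t_0]$.*

*Run sEM-vr with $M=N$ and constant step size $\rho=a/N$, where $a\to\infty$ and $a\le N/\log^2N$. Start anywhere in $B(s_\circ,r_0/8)$, possibly depending on the data. Then for every $\delta>0$ there is $C_\delta$ such that, for all large $N$,*

$$\Pr\Big\{T\le C_\delta\Big(\frac{\log N}{a}+\log a\Big)\Big\}\ge1-\delta .\tag{2}$$

*In particular, $\rho=(\log N)/N$ gives $T=O_P(\log\log N)$.*

**Remarks.** Assumption (a) concerns only the population map. The empirical map is piecewise constant and may have several fixed points near $s_\circ$. For $t=0$, (c) says that the data have bounded density near the decision boundaries. The case $t>0$ is used only to exclude near ties. The condition $Lr_0\le1/8$ can always be met by shrinking $B$. Sec. 4 verifies the assumptions in examples. The step size $(\log N)/N$ requires no knowledge of the model's constants.

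The proof starts from a description of the data set, established in Appendix A.

**Lemma 1.** *For every $\delta>0$ there are $K\ge1$ and $\varepsilon>0$ with the following property. Put $\nu:=K/N$. For large $N$, with probability at least $1-\delta$, there is $\bar s\in B(s_\circ,r_0/8)$ such that*

> *(i) $\|F(s)-\bar s-\bar F(s)+\bar F(\bar s)\|\le\frac\lambda4\max\{\|s-\bar s\|,\nu\}$ on $B':=B(\bar s,r_0/2)$;*
>
> *(ii) at most $8LNr$ data lie in $U(\bar s,r)$, for every $r\in[\nu,r_0/2]$;*
>
> *(iii) no datum lies in $U(F(s),\varepsilon/N)$, for any $s\in B(\bar s,\nu)$.*

Fix such a data set, so that only the sampled indices are random. The letter $C$ denotes constants that depend only on the model and the constants in (a)–(c), while $C_\delta$ may also depend on $\delta$.

We analyze the run in which every $f_i$ is precomposed with the projection onto $B'$. Within an epoch we drop the index $e$ and write $\Delta_t:=s_t-\bar s$. Let $\pi_t$ be the conditional probability that iteration $t$ jumps. By (a), (i) and (ii),

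$$\|F(s)-\bar s\|\le(1-\lambda/2)\min\big\{r_0/2,\ \max\{\|s-\bar s\|,\nu\}\big\},\tag{3}$$

$$\pi_t\le\min\big\{1/2,\ 8L\max\{\|\Delta_t\|,\|\Delta_0\|,\nu\}\big\}.\tag{4}$$

By (1), all iterates stay within $r_0/2+2D$ of $\bar s$.

To see that the projection is harmless, number the iterations consecutively across epochs. Write the bracket in (1) as $F(s_t)+\zeta_t$, where $\zeta_t$ is a martingale difference with $\|\zeta_t\|\le4D$. Define $\xi_0=0$ and $\xi_{t+1}=(1-\rho)\xi_t+\rho\zeta_t$. The squared coefficients of the $\zeta$'s in $\xi_t$ sum to at most $\rho$. Azuma's inequality therefore gives

$$\max_{t\le N^2}\|\xi_t\|\le C\sqrt{\rho\log N}=o(1)\quad\text{with probability }1-o(1).\tag{5}$$

The point $s_t-\xi_t$ is a convex combination of the starting point and values of $F$. By (3), it lies within $(1-\lambda/2)r_0/2$ of $\bar s$. So on the event (5), the projection is inactive for the first $N^2$ iterations. The same argument applies to a deterministic step size schedule, with its largest value in (5).

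**Lemma 2.** *For any $\rho\le1$ and any $t\le M$,*

$$\mathbb E\|\Delta_t\|^2\le e^{-\lambda\rho t/4}\|\Delta_0\|^2+C\big(\rho\|\Delta_0\|+\rho^2+\nu^2\big).\tag{6}$$

*Proof.* We have $\Delta_{t+1}=(1-\rho)\Delta_t+\rho(F(s_t)-\bar s)+\rho\zeta_t$ and $\mathbb E_t\|\zeta_t\|^2\le4D^2\pi_t$. Convexity of the squared norm, (3) and (4) give

$$\mathbb E_t\|\Delta_{t+1}\|^2\le(1-\lambda\rho/2)\|\Delta_t\|^2+\rho\nu^2+C\rho^2(\|\Delta_t\|+\|\Delta_0\|+\nu).\tag{7}$$

Use $C\rho^2\|\Delta_t\|\le\frac{\lambda\rho}4\|\Delta_t\|^2+C^2\rho^3/\lambda$ and $\rho\nu\le\rho^2+\nu^2$, and sum the geometric series. $\square$

Eq. (6) gives no contraction when $\|\Delta_0\|\ll\rho$. The next lemma, proved in Appendix B, shows that a typical epoch still makes progress there.

**Lemma 3.** *Let $M=N$ and $\rho=a/N\le 1$, with $a$ larger than a constant. If $\|\Delta_0\|=\rho y\ge\nu$, then*

$$\Pr\Big\{\|s_M-F(s_0)\|\le\tfrac\lambda4\|\Delta_0\|\Big\}\ge\exp\{-C(y+\sqrt y)\}.\tag{8}$$

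*Proof of Theorem 1.* Since $a\to\infty$, we may assume $\nu\le\rho$ and $2e^{-a}K\le\varepsilon$. Start the projected run from any reachable snapshot.

*Phase 1.* Let $m_e^2:=\mathbb E\|s_{e,0}-\bar s\|^2/\rho^2$. Then $m_0\le CN$, and Lemma 2 gives

$$m_{e+1}^2\le e^{-\lambda a/4}m_e^2+C(m_e+1).$$

While $m_e$ exceeds a suitable constant $Y$, each epoch either lowers $\log m_e$ by at least $\lambda a/16$, or gives $m_{e+1}\le m_e^{2/3}$. Hence $m_e\le Y$ for some $e\le C(a^{-1}\log N+\log\log N)$. At that epoch the error is at most $2Y\rho$ with probability at least $3/4$.

*Phase 2.* By (3), the event in (8) multiplies the error by at most $q:=1-\lambda/4$. The probability that this event occurs in every epoch until the error is at most $\nu$ is at least

$$\exp\Big\{-C\sum_{k\ge0}\Big(2Yq^k+\sqrt{2Yq^k}\Big)\Big\},$$

which is a positive constant. On this event the phase lasts at most $C\log a$ epochs.

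*Phase 3.* By (3), the ball $B(\bar s,\nu)$ is invariant under $F$. At most $n:=\lceil8LK\rceil$ data have nonconstant labels on it, so $F$ takes at most $|\mathcal H|^n$ values there. With probability at least $(1-n/N)^N\ge e^{-2n}$, an epoch samples none of these data. Such an epoch stays in the ball, has no jump, and ends with

$$\|s_M-F(s_0)\|\le2e^{-a}\nu\le\varepsilon/N.$$

By (iii), $F(s_M)=F(F(s_0))$. Thus, along consecutive epochs of this kind, the vectors $F(s_{e,0})$ follow bEM exactly. After at most $|\mathcal H|^n+1$ of them, the snapshot is within $\varepsilon/N$ of a fixed point, and it is locked by (iii).

Note that $\log\log N\le a^{-1}\log N+\log a$. We have shown that, from any snapshot, a block of $C_\delta(a^{-1}\log N+\log a)$ epochs locks with probability at least $1/C_\delta$. A number of blocks depending only on $\delta$ and the model brings the failure probability below $\delta$. These blocks use fewer than $N^2$ iterations, so (5) transfers the result to the original run. Replacing $\delta$ by $\delta/3$ gives (2). $\square$

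**Comparison with bEM:** A batch iteration reduces the error by a constant factor when the clusters overlap. Theorem 4 gives an example in which bEM needs $\Omega(\log N)$ passes.

**Comparison with sEM:** Exact labels generally require a parameter error of order $1/N$. An $O(1/t)$ bound on the squared error guarantees this only after order $N^2$ iterations, which is order $N$ passes.

**Comparison with a smooth E-step:** In [7, Theorem 1] with $M=N$, any step size $N^{-c}$ with $0<c<1$ reduces the error by a power of $N$ per epoch. With hard assignments, such a step size can need $\Theta(\log N)$ epochs, because the term $\log a$ in (2) is necessary (Theorem 4).

### 3.4 An Optimal Schedule

Phase 2 disappears if the step size is reduced between epochs. Let $E:=\lceil\log_2\log N\rceil+1$ and fix $\alpha\ge12/\lambda$. For $k=E,E-1,\dots,1$, run one epoch with

$$\rho=\alpha4^k/N,\qquad M=\lceil N/2^k\rceil .\tag{9}$$

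Then run bEM, which is (1) with $\rho=M=1$, until it stops.

**Theorem 2.** *Under (a)–(c), from any start in $B(s_\circ,r_0/8)$, this schedule computes an exact fixed point with $N(\log_2\log N+O_P(1))$ single-datum E-steps.*

*Proof.* The largest step size is $O(\log^2N/N)$, so (5) applies. Let $m_k^2$ be $N^2$ times the mean squared distance to $\bar s$ when $k$ epochs remain. Lemma 2 gives

$$m_{k-1}^2\le e^{-3\cdot2^k}m_k^2+C(\alpha4^km_k+\alpha^216^k+K^2).$$

We claim that $m_k\le G4^ke^{2^k}$ for $k\le E-1$, where $G$ is a large constant depending on $\alpha$ and $K$. This holds at $k=E-1$, because $m_k\le CN$ and $e^{2^{E-1}}\ge N$. If it holds at some $k\ge1$, then

$$\frac{m_{k-1}^2}{G^216^{k-1}e^{2^k}}\le16e^{-4}+\frac{16C(\alpha G+\alpha^2+K^2)}{G^2}\le1,$$

so it holds at $k-1$.

Thus $m_0\le eG$, and the final error is at most $C_\delta/N$ with probability $1-\delta$. By (3), bEM enters $B(\bar s,\nu)$ within $C_\delta$ iterations. It stops within $C_\delta$ more, by (ii) and Sec. 2.1. The epochs (9) cost $E$ passes for their snapshots, and contain at most $N+E$ inner iterations in total. $\square$

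### 3.5 Global Convergence

The start need not be close to $s_\circ$, because the first epoch follows the population dynamics.

**Theorem 3.** *Assume (a)–(c), and suppose that*

> *(d) the solution of $\dot\sigma=\bar F(\sigma)-\sigma$ from the fixed starting point $\sigma(0)=s_{0,0}$ converges to $s_\circ$;*
>
> *(e) $\phi$ is bounded on the support of $P$, and on a neighbourhood of the closure of this trajectory, $R$ is uniquely defined, $\bar F$ is Lipschitz, and $\sup\|F-\bar F\|\to0$ in probability.*

*Then the conclusions of Theorems 1 and 2 hold from $s_{0,0}$.*

*Proof.* We use the standard ODE method of stochastic approximation. Stop the run if it leaves the neighbourhood. By (5) and (e), with probability $1-o(1)$ the points $w_t:=s_t-\xi_t$ satisfy

$$w_{t+1}=w_t+\rho\big(\bar F(w_t)-w_t+o(1)\big)$$

uniformly over the first epoch. Choose a time $u$ with $\|\sigma(u)-s_\circ\|<r_0/32$. By Gronwall's inequality, $w_t=\sigma(\rho t)+o(1)$ for $t\le\lceil u/\rho\rceil$. Afterwards, (a) keeps $w_t$ within $r_0/16$ of $s_\circ$. In particular, the run is not stopped. Since $\rho M\to\infty$, the first epoch ends in $B(s_\circ,r_0/8)$.

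Theorem 1 allows any such start, and the induction in Theorem 2 begins only at the second epoch. $\square$

## 4 Applications

We first show on a toy mixture that the bounds are tight. We then verify the assumptions for k-means and for sampled E-steps.

### 4.1 Toy Mixture

For $x\in[0,1]$, let $p(x,1;\theta)=2\theta(1-x)$ and $p(x,0;\theta)=2(1-\theta)x$. Only the mixing weight is unknown. Here $\phi(x,h)=h$, $R(s)=s$ and $f(x,s)=\mathbb I(x\le s)$, so $F$ is the empirical distribution function.

Let $P$ have density $1/2$ on $[1/4,3/4]$ and $3/2$ on the rest of $[0,1]$. Then $\bar F(s)=1/4+s/2$ on $[1/4,3/4]$. Assumptions (a)–(c) hold with $s_\circ=\lambda=1/2$, $L=D=1$ and $r_0=1/8$.

Call a fixed point *central* if it lies in $[1/4,3/4]$. This excludes the degenerate solutions near $0$ and $1$. Central fixed points are within $2\sup|F-\bar F|$ of $1/2$. By (3), they all lie within $\nu$ of $\bar s$ on the event of Lemma 1, with probability $1-o(1)$.

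An *$(E,S)$-algorithm* reads the data in order $E$ times and retains $S$ bits between reads. It may randomize and compute without limit. It also receives up to $N\log S$ data at independent uniform positions, which it can consult at any time without using memory.

In this model, sEM-vr only has to remember the integers $NF(s_{e,0})$, since these and the sampled data determine all its iterates. The $O(\log\log N)$-epoch runs of Theorems 1 and 2 from a fixed start are therefore $(E,S)$-algorithms with polylogarithmic $S$.

**Theorem 4.** *In the toy mixture, each of the following holds with probability $1-o(1)$.*

> *(i) From any fixed start in $[1/4,3/4]$ other than $1/2$, bEM needs $\Omega(\log N)$ iterations.*
>
> *(ii) For every step size allowed in Theorem 1, there is an allowed start from which $T=\Omega(a^{-1}\log N+\log a)$.*
>
> *(iii) If $S\ge\log N$ and $1\le E\le\log_2(\log N/\log S)-8$, the output of any given $(E,S)$-algorithm is farther than $N^{-1+2^{-E-4}}$ from every central fixed point.*

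For polylogarithmic $S$, part (iii) forces $(1-o(1))\log_2\log N$ passes, which matches Theorem 2. The proof is in Appendix C.

### 4.2 k-Means

Let $P$ have a continuous, compactly supported density, and let $W(\theta):=\frac12\mathbb E\min_k|x-\theta_k|^2$. Let $\theta_\circ$ be a stationary point of $W$ with distinct centres and positive definite Hessian. This is the nondegeneracy condition of Pollard's central limit theorem [19], and it does not require separated clusters.

**Corollary.** *Assumptions (a)–(c) hold near the statistic $s_\circ$ of $\theta_\circ$. Hence sEM-vr with $\rho=(\log N)/N$, started near $s_\circ$, finds an exact fixed point of Lloyd's algorithm in $O_P(\log\log N)$ epochs. The schedule (9) does so at the cost of $\log_2\log N+O_P(1)$ passes.*

*Proof.* The statistic lists the mass and first moment of each cluster, and $R$ takes their ratios. Assumption (b) follows from compact support.

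Write $\bar F=\Psi\circ R$, where $\Psi(\theta)$ integrates $(1,x)$ over the Voronoi cells, and put $s_\circ=\Psi(\theta_\circ)$. Where the centres are distinct, $\Psi$ is continuously differentiable: its derivatives are integrals of continuous compactly supported functions over the cell faces, as in [19].

Let $\Lambda$ be the diagonal matrix of cell masses at $\theta_\circ$, and let $H=\nabla^2W(\theta_\circ)$. Freezing the cells gives a quadratic upper bound on $W$ that touches at $\theta_\circ$, so $0\prec H\preceq\Lambda$. The Jacobian of $R\circ\Psi$ at $\theta_\circ$ is $I-\Lambda^{-1}H$, whose spectrum lies in $[0,1)$. The Jacobian of $\Psi\circ R$ at $s_\circ$ has the same nonzero eigenvalues, so its operator norm is below one in some Euclidean norm. Continuity gives (a).

For (c), put $g_{kl}(x,s):=|x-R(s)_k|^2-|x-R(s)_l|^2$. Take $r_0$ and $t_0$ small. It suffices to treat $r\le r_0$, and then the event is null unless $v$ is near $s_\circ$. A change of label implies

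$$|g_{kl}(x,v+t\phi(x,h))|\le Cr\quad\text{for some }k\ne l.$$

On a ball containing the support, the function of $x$ inside the absolute value has derivative bounded away from zero in the direction $\theta_{\circ l}-\theta_{\circ k}$. Since the density is bounded, Fubini's theorem gives (c). $\square$

Condition (e) holds along any population trajectory that converges to $s_\circ$ with positive masses and distinct centres. Indeed, $\bar F$ is continuously differentiable there, and Voronoi cells form a Vapnik–Chervonenkis class.

### 4.3 Sampled E-Steps

Suppose that each E-step draws one label from the posterior, and that each datum reuses its random numbers, as in simulated EM [18]. Attach independent standard Gumbel variables $(g_h)_{h\in\mathcal H}$ to each datum, and replace $b(x,h)$ by $b(x,h)e^{g_h}$. By the Gumbel-max identity [11], the hard E-step is then an exact posterior draw. So $\bar F$ is the ordinary population EM map.

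Assume that this map satisfies (a), that $\phi$ is bounded, and that $\eta\circ R$ is Lipschitz on $B$. Given $x$, a change of label on a ball of radius $r$ requires some difference $g_h-g_{h'}$ to lie in a fixed interval of length $Cr$. These differences have density at most $1/4$, and $\phi$ does not depend on them, so (c) holds.

Theorems 1 and 2 therefore apply even to discrete data. The fixed point they find is that of simulated EM, which in general differs from the maximum likelihood estimate.

## 5 Conclusions and Discussions

With hard assignments and a constant step size, sEM-vr identifies an exact fixed point and then becomes deterministic. In the worst case this takes $\Theta(a^{-1}\log N+\log a)$ epochs at step size $a/N$. A simple schedule needs $\log_2\log N+O_P(1)$ passes, which is optimal to leading order among streaming algorithms with polylogarithmic memory.

The results are asymptotic in $N$ for a fixed model, and we report no experiments. Phase 3 counts all labellings of the undecided data, so its constants can be very large. It would be useful to obtain polynomial dependence on $d$ and $1/\lambda$, and to find bounds that hold uniformly as a soft E-step is annealed to a hard one.

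## A Proof of Lemma 1

The centre $\bar s$ depends on the data, and a union bound over its possible positions would lose a factor $\log N$ in $\nu$. Instead, we reveal the data in stages, so that each ball is chosen before the data relevant to it are seen.

**Construction.** Let $Z:=F-\bar F$, $\gamma:=\lambda/64$ and $r_j:=2^{-j}r_0$. Let $J$ be the last index with $r_J\ge2\nu$. Give each datum an independent uniform mark, which the algorithm ignores. Put $v_0=s_\circ$, $U_0=U(s_\circ,r_0)$ and $p_j=\min\{P(U_0),Lr_j\}$. If $P(U_0)=0$, then $F$ is almost surely constant on $B$, and the lemma follows from the law of large numbers. So assume $P(U_0)>0$.

Given $v_j$ and $U_j$, let $B_j:=B(v_j,r_j)$ and $I_j:=\{i:x_i\in U_j\}$. Let $\mathcal F_j$ be generated by the earlier stages, the set $I_j$, and the marked data outside $I_j$. Define

$$\beta_j:=\mathbb E[Z(v_j)\mid\mathcal F_j].$$

Let $v_{j+1}$ be the fixed point of $\bar F+\beta_j$ in $B(v_j,r_j/16)$ if there is one, and $v_j$ otherwise. Then $B_{j+1}\subset B_j$. Choose an $\mathcal F_j$-measurable set $U_{j+1}$ with

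$$U(v_{j+1},r_{j+1})\subset U_{j+1}\subset U_j,\qquad P(U_{j+1})=p_{j+1}.$$

This is possible by (c): add the points of $U_j$ whose marks lie below a suitable threshold.

By induction, $|I_j|\sim\mathrm{Bin}(N,p_j)$. Also, given $\mathcal F_j$, the data indexed by $I_j$ are independent with law $P(\cdot\mid U_j)$.

**One scale.** Let $P_N$ be the empirical measure. Let $g$ be an $\mathcal F_j$-measurable function that vanishes outside $U_j$ and satisfies $\|g\|\le1$. Separating the conditional variance from the fluctuation of $|I_j|$ gives

$$\mathbb E\|(P_N-P)g\|^2\le2p_j/N\le2Lr_j/N.\tag{10}$$

Similarly, $\mathbb E\|Z(v_j)-\beta_j\|^2\le D^2Lr_j/N$.

Take a $\kappa r_j$-net of $B_j$ with $\kappa=\gamma/(16DL)$. Its size is bounded by a constant. For a net point $z$, let $u_z$ be the indicator of $U_j\cap U(z,\kappa r_j)$. If $s\in B_j$ is within $\kappa r_j$ of $z$, then $\|f(\cdot,s)-f(\cdot,z)\|\le2Du_z$. By (c),

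$$\|Z(s)-Z(z)\|\le2D(P_N+P)u_z\le\gamma r_j/4+2D|(P_N-P)u_z|.$$

Apply (10) and Chebyshev's inequality to $u_z$, to $(f(\cdot,z)-f(\cdot,v_j))/(2D)$, and to the indicator of $U_j$. Except with probability $C/(Nr_j)$, we obtain

$$\sup_{s\in B_j}\|Z(s)-\beta_j\|\le\gamma r_j,\qquad|I_j|\le2LNr_j.\tag{11}$$

**All scales.** The failure probabilities for $j\le J$ sum to at most $C/K$. Choose $K$ to make this at most $\delta/3$. The law of large numbers gives $\mathbb E\|\beta_0\|\to0$, so we may also assume $\|\beta_0\|\le\gamma r_0$.

Set $\beta_{-1}=0$. For $j\ge1$, comparing $\beta_j$ and $\beta_{j-1}$ with $Z(v_j)$ gives $\|\beta_j-\beta_{j-1}\|\le3\gamma r_j$, and this bound also holds for $j=0$. If $v_j=\bar F(v_j)+\beta_{j-1}$, then $\bar F+\beta_j$ maps $B(v_j,r_j/16)$ into itself, because $3\gamma\le\lambda/16$. By induction, all the fixed points in the construction exist.

Put $\bar s:=v_{J+1}$. For every $j\le J$,

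$$\bar s=\bar F(\bar s)+\beta_J,\qquad\|\bar s-v_j\|\le r_j/8,\qquad\|\beta_J-\beta_j\|\le3\gamma r_j.$$

Given $r\in[\nu,r_0/2]$, choose $j\le J$ with $2r\le r_j<4r$. Then $B(\bar s,r)\subset B_j$. On this ball, (11) gives $\|Z(s)-\beta_J\|\le4\gamma r_j\le\lambda r/4$, which proves (i). The bound $|I_j|\le8LNr$ proves (ii).

**Near ties.** On $B_J$, every value of $F$ has the form

$$w+\frac1N\sum_{i\in I_J}\phi(x_i,h_i),$$

where $w$ is $\mathcal F_J$-measurable. Condition on $\mathcal F_J$. Fix the labels $(h_i)$, an index $i\in I_J$, and all the other data, and call the displayed point $v(x_i)$. For large $N$ we have $p_J=Lr_J$. By (c) with $t=1/N$, the conditional probability that $x_i\in U(v(x_i),\varepsilon/N)$ is at most $L\varepsilon/(Np_J)\le\varepsilon$.

When $|I_J|\le n=\lceil8LK\rceil$, there are at most $n|\mathcal H|^n$ choices of index and labels. Taking $\varepsilon=\delta/(3n|\mathcal H|^n)$ proves (iii). $\square$

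## B Proof of Lemma 3

Let $z_t:=\|\Delta_t\|/\rho$, so that $z_0=y$. By (4), $\pi_t\le\min\{1/2,8L\rho(z_t+y)\}$. Without a jump, (3) gives $z_{t+1}\le(1-\rho)z_t+\rho y$.

**A first moment bound.** We claim that, for some $C_0\ge1$,

$$\mathbb Ez_t\le C_0y\qquad\text{for all }t\le M.\tag{12}$$

For $y\ge1$ this follows from Lemma 2. Let $y\le1$ and write $z=z_t$. Keeping only the event of no jump, and using $1-\pi_t\ge e^{-2\pi_t}$, we get

$$\mathbb E_te^{-32Lz_{t+1}}\ge e^{-16L\rho(z+y)-32L((1-\rho)z+\rho y)}\ge e^{-32Lz}\big(1+16L\rho(z-3y)\big).$$

Eq. (7) gives $\mathbb E_tz_{t+1}^2\le z^2+\rho(-\lambda z^2/2+C_1z+C_1y)$ for a constant $C_1$. Define

$$z_*:=4C_1/\lambda,\qquad\kappa:=8Le^{-32Lz_*}/C_1,\qquad V(z):=1-e^{-32Lz}+\kappa z^2.$$

Then $V(z)$ is within constant factors of $z+z^2$, and

$$\rho^{-1}\big(\mathbb E_tV(z_{t+1})-V(z)\big)\le\big[-16Lze^{-32Lz}+\kappa(C_1z-\lambda z^2/2)\big]+Cy.$$

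The bracket is at most $-\kappa C_1z$ for $z\le z_*$, and at most $-\kappa\lambda z^2/4$ for $z\ge z_*$. In both cases it is at most $-V(z)/C$. Hence

$$\mathbb EV(z_{t+1})\le(1-\rho/C)\,\mathbb EV(z_t)+C\rho y.$$

Since $V(z_0)\le Cy$, this proves (12).

**The end of the epoch.** For $1\le u\le a$, consider the last $n=\lceil u/\rho\rceil\le M$ iterations. If none of them jumps, then

$$\|s_M-F(s_0)\|\le e^{-u}\rho\,(z_{M-n}+y).$$

By (12), the right side exceeds $\lambda\rho y/4$ with probability at most $Ce^{-u}$. Also by (12), a jump occurs in this window with probability at most $Cuy$.

For $y\le1$, take $u=y^{-1/2}$. This is allowed because $y\ge\nu/\rho\ge1/a$. The event in (8) then has probability at least $1-C\sqrt y$.

For arbitrary $y$, take a constant $u\ge1$ with $e^{-u}(2C_0+1)\le\lambda/4$. With probability at least $1/2$ we have $z_{M-n}\le2C_0y$, and this bound persists as long as there is no jump. The conditional probability of no jump in the window is then at least

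$$\exp\{-16L\rho n(2C_0+1)y\}\ge e^{-Cy}.$$

So the event in (8) has probability at least $\frac12e^{-Cy}$.

Use the first bound when $y$ is below a small constant, and the second otherwise. This gives (8). $\square$

## C Proof of Theorem 4

### C.1 Batch EM and Constant Step Sizes

By the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, we may assume $\sup|F-\bar F|\le N^{-1/3}$. A locked snapshot in $[1/4,3/4]$ is then within $6N^{-1/3}$ of $1/2$.

If $a\le\log N$, then (5) gives $|\xi_t|\le N^{-1/3}$. The sequence $w_t:=s_t-1/2-\xi_t$ satisfies

$$|w_{t+1}-(1-\rho/2)w_t|\le\tfrac32\rho N^{-1/3}.$$

It follows that $|s_t-1/2|\ge(1-\rho/2)^t|s_0-1/2|-4N^{-1/3}$. From a fixed $s_0\ne1/2$, locking therefore requires $\rho t=\Omega(\log N)$, that is, $\Omega(a^{-1}\log N)$ epochs. The same calculation with $\rho=1$ and $\xi_t=0$ proves (i).

Next, start at distance $\sqrt a/N$ from a central fixed point, so that $y=(1+o(1))a^{-1/2}$. Sum the exponents in Lemma 3 as in Phase 2. With probability $1-O(a^{-1/4})$, the event in (8) occurs in every epoch until the error is below $\nu$.

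For $|\Delta_0|\ge\nu$, Lemma 1(i) gives $|F(s_0)-\bar s|\ge\frac38|\Delta_0|$. This has two consequences. Each such epoch has $|\Delta_M|\ge\frac14|\Delta_0|$, and a locked snapshot must have $|\Delta_0|\le3\nu$. So locking takes $\Omega(\log a)$ epochs. The implied constant does not depend on $\delta$, because $a\to\infty$.

Use the first start when $a^{-1}\log N\ge\log a$, and the second otherwise. This proves (ii).

### C.2 Streaming Algorithms

**Players.** Fix the algorithm's random bits and the sampled positions. With probability $1-o(1)$, at least $N/(2S)$ positions are unsampled. Split them into $m:=E+1$ consecutive blocks of size at least $N/(4mS)$, and give each block to a player. The sampled data are public. The algorithm becomes a protocol with $mE$ messages of $S$ bits, sent in cyclic order. Group them into $m$ rounds of $m-1$ messages. In each round, one player is silent.

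**Cells.** Let $q_j=n_j/N$ be the largest powers of two satisfying $n_0\le\sqrt N$ and, successively, $n_{j+1}\le S^{-5}\sqrt{n_j}$. Induction gives $n_j\ge N^{2^{-j-1}}/(4S^{10})$. The assumption on $E$ then implies

$$n_{m+1}\ge N^{2^{-E-4}}\ge S^{16}.\tag{13}$$

The level-$j$ cells are the dyadic intervals $(u,u+q_j]$ in $(1/4,3/4]$. Put $g(s):=F(s)-s$, and call a cell *crossing* if $g(u)>0\ge g(u+q_j)$. The function $g$ decreases at unit speed and jumps only upwards. Hence a crossing cell contains a fixed point and satisfies $0<Ng(u)\le n_j$.

Let $Q_0$ be the leftmost crossing cell of level zero, and let $Q_{j+1}$ be the leftmost crossing child of $Q_j$. These exist unless $g(1/4)\le0$ or $g(3/4)>0$, which has exponentially small probability. When there is no crossing candidate, take the leftmost one.

Let $\mathcal G_0$ record the public data and the level-zero cell of each private datum, or its value if it lies in no cell. Let $\mathcal G_{j+1}$ also record which child contains each private datum in $Q_j$. Then $\mathcal G_j$ determines $Q_j$. Given $\mathcal G_j$, the private data are independent, and those in $Q_j$ are uniform on it. Let $Y_j$ denote the values of the latter.

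**Step 1: the next cell is unpredictable.** Let $X_{-k}$ be the data of all players other than $k$. We claim that, for $j\le m$,

$$\mathbb E\max_Q\Pr\{Q_{j+1}=Q\mid\mathcal G_j,X_{-k}\}\le CS^{-2}.\tag{14}$$

We use the standard fact that every atom of $\mathrm{Bin}(\ell,t)$ has mass at most $C/\sqrt{\ell t(1-t)}$.

Call a child *marginal* if its left endpoint is within $S^{-3}q_j$ of an endpoint of its parent. A given level-$(j+1)$ cell is crossing with unconditional probability at most $Cn_{j+1}/\sqrt N$. By DKW, all crossing cells lie within $C\log N/\sqrt N$ of $1/2$, except with probability $O(N^{-2})$. This window contains at most $CS^{-3}\sqrt N\log N/n_{j+1}$ marginal cells. So $Q_{j+1}$ is marginal with probability at most $CS^{-2}$.

By a Chernoff bound, (13) and $m\le S$, player $k$ has at least $n_j/(16S^2)$ data in every level-$j$ cell, except with probability $O(N^{-2})$. Consider a nonmarginal child of $Q_j$ with left endpoint $u$. Given $(\mathcal G_j,X_{-k})$, the variable $Ng(u)$ is a constant plus a $\mathrm{Bin}(\ell,t)$ variable. Here $\ell$ is player $k$'s count in $Q_j$, and $t\in[S^{-3},1-S^{-3}]$. Outside the exceptional event, this child is crossing with conditional probability at most $Cn_{j+1}/\sqrt{n_jS^{-5}}\le CS^{-2}$. This proves (14).

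**Step 2: eliminating a round.** Let $\Pi_j$ be the transcript of the first $j$ rounds. Call a law of $(\mathcal G_j,Y_j,\Pi_j)$ *ideal* if $(\mathcal G_j,Y_j)$ has its true law and $\Pi_j$ is independent of $Y_j$ given $\mathcal G_j$. We show by induction that the true law is within total variation distance $j\sqrt{Cm/S}$ of an ideal law. The case $j=0$ is trivial.

Let $W$ be the messages of round $j+1$, and let $k$ be its silent player. Conditioning on a transcript preserves the independence of the players' inputs. Therefore the conditional law of $W$ given $(\mathcal G_j,\Pi_j,Y_j)$ does not depend on player $k$'s part of $Y_j$. Append $W$ to the ideal law using this same kernel, extended off its support so as to keep this property. The total variation distance does not increase. We now compute under the extended ideal law.

Let $\mathcal B$ record $\mathcal G_j$, $\Pi_j$, and the children containing the other players' data in $Q_j$. Let $V_Q$ be the values of those players' data in the child $Q$. Given $\mathcal B$, the $V_Q$ are independent. So, for every value of $\mathcal B$, the conditional mutual informations $\iota_Q(\mathcal B)$ between $V_Q$ and $W$ satisfy

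$$\sum_Q\iota_Q(\mathcal B)\le mS.$$

Given $\mathcal B$, player $k$'s part of $Y_j$ is independent of $((V_Q)_Q,W)$, and the children containing it determine $Q_{j+1}$. Therefore

$$I(Y_{j+1};W\mid\mathcal G_{j+1},\Pi_j)=\mathbb E\sum_Q\Pr\{Q_{j+1}=Q\mid\mathcal B\}\,\iota_Q(\mathcal B)\le Cm/S.$$

Here (14) applies because, under the ideal law, $\Pi_j$ carries no information about $Y_j$ beyond $\mathcal G_j$. For the same reason, $I(Y_{j+1};\Pi_j\mid\mathcal G_{j+1})=0$. The chain rule gives $I(Y_{j+1};\Pi_{j+1}\mid\mathcal G_{j+1})\le Cm/S$, and Pinsker's inequality completes the induction.

**Step 3: the output.** After $m$ rounds, the distance to an ideal law is at most $m\sqrt{Cm/S}=o(1)$, since $m\le\log_2\log N$ and $S\ge\log N$. Under that law, the output is independent of $Q_{m+1}$ given $\mathcal G_m$.

At most six level-$(m+1)$ cells lie within $2q_{m+1}$ of the output. By (14), $Q_{m+1}$ is one of them with probability $o(1)$. With probability $1-o(1)$, the cell $Q_{m+1}$ contains a central fixed point. The set of central fixed points has diameter $O_P(1/N)=o_P(q_{m+1})$. Hence, with probability $1-o(1)$, the output is farther than $q_{m+1}$ from all of them. Together with (13), this proves (iii). $\square$
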